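# Two Levels of Uncertainty: Sharp Statistical and Low-Degree Budgets for Clustering with Many Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ nodes in $r$ random clusters of mean size $K=n/r=n^{\kappa+o(1)}$, with $0<\kappa<1$. Each pair is assigned an i.i.d. amount of resource, which determines the probability $P$ that its same-cluster test is wrong. We ask how to distribute the resource when the clusters must be computed efficiently.

Assume that the error decays exponentially in the resource and that the information per unit of resource is bounded. We find the budget needed for exact recovery, with its constant. We then show that polynomial time suffices at an explicit surcharge: the cost of one almost certain neighbour per node. Without this surcharge, polynomials of degree $n^{c}$ have vanishing correlation with the clustering. In this sense the optimal allocation must mix two very different accuracies.

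The main tool is a threshold for general uncertainty distributions. For $K\le\sqrt n$ and polylogarithmically many observations per node and cluster, the low-degree threshold is where a fractional inverse moment of $P$ equals one.

## 1. Introduction

Chen, Lim and Xu (2014) studied graph clustering in which every observation comes with its own known error probability $P$. Their weighted convex program recovers the clusters when
$$\mathbb E(1-2P)^2\gtrsim n\log n/K^2. \tag{1}$$
They then treated the law of $P$ as a design variable, and showed that spending a measurement budget unevenly can improve this guarantee.

Their allocation is tuned to one algorithm. We ask what the best allocation is for efficient algorithms in general, and whether it differs from the best allocation for unlimited computation.

With polynomially many clusters, and with efficiency measured by low-degree polynomials, the two differ. Unlimited computation needs only many cheap measurements. Efficient recovery needs those same measurements and also a few very accurate ones, just enough to percolate inside each cluster. The two costs add, and we determine both constants. The total is smaller by a factor of order $r$ than the budget required by (1).

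To compare all allocations, we first study how computational difficulty depends on the law of $P$. When $K\le\sqrt n$, condition (1) cannot hold. The relevant quantity there is essentially the mean of $(P+1/r)^{-\log K/\log r}$, with unobserved pairs counted as zero.

Our computational lower bounds are theorems about low-degree polynomials. As usual, they are evidence of hardness for all efficient algorithms, not a proof of it.

### 1.1. Related Work

The closest work concerns the unlabeled block model with $n^\chi$ clusters, $\chi>1/2$, mean degree $d$ and signal strength $\lambda$. Chin, Mossel, Sohn and Wein (2025) achieve weak recovery when $d\lambda^{1/\chi}>C\log^2d$. Carpentier, Giraud and Verzelen (2025a,b) give a low-degree lower bound matching this up to polylogarithmic factors, and motif algorithms for denser graphs. For a single uncertainty level, our moment reduces to $d\lambda^{1/\chi}$. The allocation problem requires arbitrary mixtures of levels and exact constants, which those results do not provide.

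For labeled graphs with boundedly many clusters, second-moment conditions for weak recovery appear in Lelarge, Massoulié and Xu (2015). Hellinger-type conditions for exact recovery appear in Jog and Loh (2015) and Yun and Proutiere (2016). Mazumdar and Saha (2017) study noisy queries that need not be chosen independently. Our lower bounds do not cover such designs.

We use the low-degree framework of Schramm and Wein (2022). Certifying a lower bound with a function of both the data and the hidden labels is an idea of Sohn and Wein (2025); our certificate is built from local posterior means. We also use colour coding (Alon, Yuster and Zwick, 1995), Janson's (1990) lower-tail argument, and the classical flow expansion of the Potts model. The exhaustive search and node withholding in Section 6.4 follow Hajek, Wu and Xu (2017).

## 2. Problem Setup

The labels $\sigma_1,\dots,\sigma_n$ are i.i.d. uniform in $[r]$, and $Y^*_{ij}=\mathbf 1\{\sigma_i=\sigma_j\}$. Independently for each pair, $P_{ij}$ is drawn from a law $\mathbb Q$ on $[0,\frac12]$, and $A_{ij}$ is $Y^*_{ij}$ flipped with probability $P_{ij}$. We observe $X_{ij}=(P_{ij},A_{ij})$. Both $r$ and $\mathbb Q$ are known and may depend on $n$.

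Throughout, $K=n/r=n^{\kappa+o(1)}$ for a fixed $\kappa\in(0,1)$, and $\epsilon\in(0,1)$ is fixed. Put
$$\theta=\frac{\log K}{\log r},\qquad q=\mathbb Q(P<\tfrac12),\qquad b=1-2P,$$
$$\lambda_+=\frac{b}{b+rP},\qquad \lambda_-=\frac{-b}{r(1-P)-b}.$$
The central quantity is
$$\Lambda=K\,\mathbb E\big[b\lambda_+^{\theta}\big]=\mathbb E\left[\frac{b^{1+\theta}}{(P+b/r)^{\theta}}\right].$$
We also need its two-sided version at other exponents, $\Lambda_\tau=K\,\mathbb E[b(\lambda_+^\tau+|\lambda_-|^\tau)]$.

A function has *degree at most $D$* if it is a sum of square-integrable functions, each depending on at most $D$ of the $X_{ij}$. This allows arbitrary weightings of the individual uncertainties. With $y=Y^*_{12}-1/r$, define
$$\mathrm{Corr}_D=\sup_{\deg f\le D}\frac{\mathbb E[fy]}{\sqrt{\mathbb Ef^2\,\mathbb Ey^2}}.$$

## 3. Main Results

Our algorithm gives each positive answer the length $\log(1/\lambda_+)$. It links two nodes when they are joined by enough disjoint short paths.

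**Theorem 1.** *Suppose $qK\le(\log n)^{O(1)}$ and $\Lambda\ge1+\epsilon$. There are constants $c,C>0$ and a randomized polynomial-time algorithm that outputs a partition such that, with high probability, every block lies in one cluster and every cluster contains a block of size at least $cK$. Moreover, $\mathrm{Corr}_{C\log n}\ge c$.*

The exponent of the running time depends on $\epsilon$ and $\kappa$. The lower bound needs no sparsity assumption beyond $q<1$.

**Theorem 2.** *There is a universal constant $C$ such that, for every $\mathbb Q$ with $q<1$, every $\tau\in(0,1]$ and every $D\ge1$,*
$$\mathrm{Corr}_D^2\le\frac2K\,\max\Big\{1,\frac{\Lambda_\tau}{1-q}\Big\}^{D}\ \sum_{k=0}^D(2D)^{C(k+1)}\Big(\frac{r^\tau}{K}\Big)^k .$$

In particular, the constant one in Theorem 1 is sharp for small clusters.

**Corollary 1.** *If $K\le\sqrt n$, $qK\le(\log n)^{O(1)}$ and $\Lambda\le1-\epsilon$, then for some $c>0$ we have $\mathrm{Corr}_D^2\le K^{-1+o(1)}$ whenever $D\le n^{c/\log\log n}$.*

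Since $\Lambda$ is linear in $\mathbb Q$, several kinds of measurement can each be below the threshold and together be above it. Non-uniformity also lets a distribution that does not change with $n$ pass the $\sqrt n$ barrier.

**Corollary 2.** *Let $\mathbb Q$ be fixed, with $\mathbb Q(P\le u)=u^{p+o(1)}$ as $u\to0$ for some $p\in(0,1)$.*

*(a) If $\kappa>p/(1+p)$, then $Y^*$ can be recovered with high probability in polynomial time.*

*(b) If $\kappa<p/(1+p)$, then $\mathrm{Corr}_D\to0$ for $D=o(\log n/\log\log n)$.*

## 4. Resource Allocation

Suppose that spending $x\ge0$ on a pair gives uncertainty $g(x)$. We assume that $g$ is fixed, positive and non-increasing, with $g(0)=\frac12$. Writing $h(P)=1-2\sqrt{P(1-P)}$, we also assume
$$\eta:=\sup_{x>0}\frac{h(g(x))}{x}<\infty,\qquad \rho:=\lim_{x\to\infty}\frac{-\log g(x)}{x}\in(0,\infty).$$

An *allocation* is a law from which the amounts $x_{ij}$ are drawn independently. Its *budget* is $R=K\,\mathbb Ex$, so the expected total spending is about $nrR/2$. Define
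$$R_{\rm info}=\frac{\log(nr)}{2\eta},\qquad R_{\rm poly}=\frac{\log(nr)}{2\eta}+\frac{\log r}{\rho}.$$

**Theorem 3.** *(a) Some allocation with one nonzero level and $R\le(1+\epsilon)R_{\rm info}$ permits exact recovery of $Y^*$ with high probability.*

*(b) Some allocation with two nonzero levels and $R\le(1+\epsilon)R_{\rm poly}$ permits this in polynomial time.*

For the converse, write $R=R_{\rm lo}+R_{\rm hi}$, where $R_{\rm lo}=K\,\mathbb E[x\mathbf 1\{x\le\sqrt{\log n}\}]$.

**Theorem 4.** *Consider any allocation with $R=O(\log n)$.*

*(a) If $R_{\rm lo}\le(1-\epsilon)R_{\rm info}$, every estimator of $Y^*$ fails with probability at least $\frac12-o(1)$.*

*(b) If $R_{\rm hi}\le(1-\epsilon)(\log r)/\rho$, then $\mathrm{Corr}_{n^c}\le n^{-c}$ for some $c>0$ and all large $n$.*

Thus $R_{\rm info}$ is the sharp statistical budget. Every allocation with $R\le(1-\epsilon)R_{\rm poly}$ meets one of the two obstructions. So does every allocation with a single nonzero level and budget $O(\log n)$, whatever the implied constant.

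For example, taking the sign of a Gaussian measurement gives $g(x)=\Phi(-\sqrt x)$. Here $\rho=\frac12$. Also $\eta=1/\pi$, by Pólya's inequality $(2\Phi(u)-1)^2\le1-e^{-2u^2/\pi}$, which is tight as $u\to0$. Hence
$$R_{\rm info}=\tfrac\pi2\log(nr),\qquad R_{\rm poly}=\tfrac\pi2\log(nr)+2\log r.$$

## 5. Conclusion

With many clusters, a budget serves two purposes. Cheap measurements supply the information for exact recovery, and rare accurate ones make that information computationally accessible. For i.i.d. allocations, and with hardness understood in the low-degree sense, neither can replace the other to first order.

## 6. Proofs

Constants $c,C$ do not depend on $n$ and may change between lines. With high probability (w.h.p.), all cluster sizes lie in $K(1\pm K^{-1/3})$.

Let $\mu$ and $\nu$ be the laws of $X_{ij}$ within and between clusters, and let $\bar\mu=\frac1r\mu+(1-\frac1r)\nu$. Let $\lambda_{ij}$ be $\lambda_+$ if $A_{ij}=1$ and $\lambda_-$ otherwise. Put $\psi_{ij}=r\mathbf 1\{\sigma_i=\sigma_j\}-1$.

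Direct computation shows that, given $\sigma$, the observation $X_e$ has density $1+\lambda_e\psi_e$ with respect to $\bar\mu$, and that $\Lambda_\tau=n\int|\lambda|^{1+\tau}d\bar\mu$. Averaging over the label of a node $j\ne i,k$ gives
$$\mathbb E_{\sigma_j}(1+\lambda\psi_{ij})=1,\qquad \mathbb E_{\sigma_j}(1+\lambda\psi_{ij})(1+\lambda'\psi_{jk})=1+\lambda\lambda'\psi_{ik}. \tag{2}$$

### 6.1. Proof of Theorem 1

Call a pair an *edge* if $\lambda_e>0$. Define a measure on $(0,1]$ by $a(\cdot)=K\,\mathbb E[b\mathbf 1\{\lambda_+\in\cdot\}]$. Its mass is at most $qK$, and $\Lambda=\int\lambda^\theta da$. By (2), given the labels of its ends $u,v$, a fixed path of $j$ pairs consists of edges with values in $d\lambda_1,\dots,d\lambda_j$ with probability
$$n^{-j}\Big(\prod_i\lambda_i^{-1}+\psi_{uv}\Big)\prod_i a(d\lambda_i). \tag{3}$$

**Truncation.** Fix a large integer $w_0$. Let $w$ be the largest integer $w\ge w_0$ with $a([e^{-w},1])\ge e^{\theta w/2}$, or $w_0$ if there is none. Then $w=O(\log\log n)$. Values below $e^{-w}$ contribute at most $\sum_{j>w}e^{-\theta(j-1)}e^{\theta j/2}\le\epsilon/2$ to $\Lambda$.

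Delete those edges and restrict $a$ accordingly. Writing $d$ for the remaining mass, we have
$$d\ge\Lambda_*:=\int\lambda^\theta da\ge1+\epsilon/2,\qquad d\ge ce^{\theta w/2}.$$

**The algorithm.** Put $z(\lambda)=\lambda^\theta/\Lambda_*$ and $\zeta=-\log z$. Then $z\,da$ is a probability measure, and $\log\Lambda_*\le\zeta\le\theta w+\log\Lambda_*$. Let $\bar\zeta$ be the mean of $\zeta$ under this measure, and set
$$\Delta=(\log n)^{2/3},\quad \ell=\Big\lceil\frac{\log K+\Delta}{\bar\zeta}\Big\rceil,\quad L=\ell\log\Lambda_*,\quad t=\Big\lceil\frac{6\theta\log n}{L}\Big\rceil .$$
These choices give $L\ge c\log n/w$, $t=O(w)$ and $t\ell=O(\log n)$.

A path with $\ell+2$ edges is *admissible* if the sum $S$ of $\zeta$ over its $\ell$ inner edges is at most $\log K+3\Delta$. Link two nodes if they are joined by $t$ internally disjoint admissible paths. Output the components of the resulting graph.

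To find the paths, colour the nodes randomly with $t(\ell+1)$ colours. A given family has all its interior nodes coloured differently with probability $e^{-O(t\ell)}$. Dynamic programming finds the smallest $S$ for each colour set, and then finds $t$ disjoint feasible colour sets. Since $t\ell=O(\log n)$, polynomially many repetitions find all links w.h.p.

**No false links.** Since $K=r^\theta$, every admissible path, and hence every subpath of one, satisfies
$$\prod\lambda_e^{-1}\le r\xi,\qquad \xi:=e^{2w+(3\Delta-L)/\theta}. \tag{4}$$
The admissible sequences of values have $a^{\otimes(\ell+2)}$-measure at most $d^2Ke^{3\Delta}$. If $\sigma_u\ne\sigma_v$, then (3) bounds the expected number of admissible paths by $\xi d^2e^{3\Delta}\le e^{-L/(2\theta)}$.

Internally disjoint paths are independent given $\sigma_u,\sigma_v$. The expected number of $t$-tuples is therefore at most $n^{-3}$, and w.h.p. there is no false link.

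**Many true links.** Give an admissible path the weight $\phi=d^{-2}\min\{1,Ke^{-S}\}$, and give other paths weight zero. This weight is non-decreasing in every $\lambda_e$, with non-edges counted as $0$. For an ordered tuple $H$ of $t$ internally disjoint $u$–$v$ paths, let $\phi(H)$ be the product of their weights. Set $f_{uv}=\sum_H\phi(H)$.

We use this statistic in two settings:

* **I.** The full model, conditioned on $\sigma_u,\sigma_v$.
* **II.** One given cluster of size $K(1\pm K^{-1/3})$, with $N=\lceil\log^2n\rceil$ disjoint pairs of terminals. Only paths inside the cluster whose interiors avoid all terminals are counted.

**Lemma 1.** *In both settings, $\mathbb Ef_{uv}\ge1-o(1)$ if $\sigma_u=\sigma_v$. Conditional on the edge values and node labels of any $u$–$v$ tuple $H$, the mean of $f_{uv}$ is at most $C$. In setting II, the tuples for any other terminal pair that share an edge with $H$ have conditional expected total weight at most $K^{-1+o(1)}$.*

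The lemma is proved in Section 6.1.1. In setting I it gives $\mathbb Ef_{12}^2\le C\,\mathbb Ef_{12}$. Let $m_1=\mathbb E[f_{12}\mid\sigma_1=\sigma_2]\ge1-o(1)$. The mean given $\sigma_1\ne\sigma_2$ is at most $n^{-3}$, so both $\mathbb Ef_{12}$ and $\mathbb E[f_{12}y]$ equal $(1+o(1))m_1/r$. Since $\mathbb Ey^2\le1/r$, we get $\mathrm{Corr}_{t(\ell+2)}\ge c$.

In setting II, let $F$ be the sum of $f_{uv}$ over the terminal pairs. For each $H$, write $F=F'+F''$, where $F'$ counts the tuples sharing an edge with $H$. Then $F''$ is independent of the values on $H$, and $\mathbb E[F'\mid H]\le C$. The Harris and Jensen inequalities give, for $s\ge0$,
$$\mathbb E[e^{-sF}\mid H]\ge e^{-Cs}\,\mathbb Ee^{-sF''}\ge e^{-Cs}\,\mathbb Ee^{-sF}.$$
Multiply by $\phi(H)$, take expectations and sum over $H$. This yields $-\frac{d}{ds}\log\mathbb Ee^{-sF}\ge e^{-Cs}\mathbb EF$. Integrating over $s\ge0$ gives $\mathbb P(F=0)\le e^{-c_1N}$.

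Now choose the terminal pairs at random. If at most a fraction $c_2$ of the pairs in the cluster are linked, then all $N$ terminal pairs are unlinked with probability at least $(1-2c_2)^N$. For small $c_2$, the probability of so few links is therefore at most $e^{-c_1N}(1-2c_2)^{-N}\le n^{-3}$. Thus w.h.p. every cluster has a node with at least $c_2K/2$ links. This proves the theorem.

#### 6.1.1. Proof of Lemma 1

Set $z_i=1/d$ at the two end positions of a path, and $z_i=z(\lambda_i)$ at inner positions. Each $z_i$ is at most one, each $z_i\,da$ is a probability measure, and $\phi\le K\prod z_i$. Equality holds when $\log K\le S\le\log K+3\Delta$. By Chebyshev's inequality, this window has probability at least $1-(\log n)^{-1/4}$ under $\bigotimes z_i\,da$.

Put $\iota=(\log n)^{-1/5}$. In setting I we use (3). In setting II, each edge has law $(1+O(e^w/r))\,a(d\lambda)/K$. In either setting, summing over interior nodes gives $\mathbb Ef_{uv}\ge(1-\iota)^t=1-o(1)$ when $\sigma_u=\sigma_v$.

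The same computation bounds a segment with fixed ends and fixed positions in a path. Whatever the labels of its ends,
$$\sum_{\text{interiors}}\mathbb E\Big[\prod z_i\cdot\mathbf 1\{\text{the segment is present and obeys (4)}\}\Big]\le\frac{1+\iota}{K}. \tag{5}$$

Now condition on $H$. Cut the paths of a second tuple at the nodes of $H$. Each piece is an edge of $H$ or a *new segment*, and the new segments are conditionally independent. Hence the conditional mean of $f_{uv}$ is at most the $t$-th power of the expected total weight of single paths. We bound this weight according to the number $j$ of new segments.

* **$j=0$.** The path is one of those in $H$. These contribute at most $t/d^2$.
* **$j=1$.** The path begins with a prefix of a path in $H$ and ends with a suffix of one, either possibly empty. The sum of $\prod z_i$ over prefixes is at most $1+(t/d)\sum_{i\ge0}\Lambda_*^{-i}\le1+Ct/d$, and likewise for suffixes. By (5), the contribution is at most $(1+\iota)(1+Ct/d)^2$.
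* **$j\ge2$.** There are at most $(\log n)^{Cj}$ choices of endpoints, positions and connecting routes in $H$. Each contributes at most $K(2/K)^j$. The sum over $j$ is at most $K^{-1+o(1)}$.

The $t$-th power of the total is at most $\exp(o(1)+Ct^2/d)$. This is bounded, because $t=O(w)$ and $d\ge ce^{\theta w/2}$.

Finally, a path between other terminals that meets $H$ has at least two new segments. Tuples containing such a path contribute at most $t2^tK^{-1+o(1)}=K^{-1+o(1)}$.

### 6.2. Proof of Theorem 2

For a set $\alpha$ of pairs, let $y_\alpha=\mathbb E[y\mid X_e,\ e\in\alpha]$. Define the inclusion–exclusion coefficients
$$J_\gamma=\sum_{\alpha\subseteq\gamma}(-1)^{|\gamma\setminus\alpha|}y_\alpha .$$

**Lemma 2.** $\ \mathrm{Corr}_D^2\cdot\mathbb Ey^2\le\sum_{|\gamma|\le D}(1-q)^{-|\gamma|}\,\mathbb EJ_\gamma^2$.

If $\gamma$ does not connect nodes 1 and 2, all the $y_\alpha$ with $\alpha\subseteq\gamma$ vanish. If $\gamma$ has a component avoiding both nodes, or a leaf other than these two, then some pair affects no $y_\alpha$; for a leaf this is (2). In each case $J_\gamma=0$.

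For any other $\gamma$, suppress the nodes of degree two other than 1 and 2. This gives a connected multigraph $\Gamma$, possibly with loops, whose edges we call *threads*. Let $\Gamma$ have $v$ nodes, $m$ threads and cycle rank $k=m-v+1$. From $2m\ge3(v-2)+2$ we get $m\le3k+1$.

**Lemma 3.** *For such $\gamma$ and a universal $C$,* $\ \mathbb EJ_\gamma^2\le(Cm)^{4m}\,r^{(1+\tau)k}(\Lambda_\tau/n)^{|\gamma|}$.

The shape of $\gamma$ is specified by the endpoints and lengths of its $m\le\min\{D,3k+1\}$ threads. So there are at most $(2D)^{C(k+1)}$ shapes of cycle rank $k$. Each has at most $n^{|\gamma|-k-1}$ embeddings fixing nodes 1 and 2. The theorem follows from the two lemmas, since $\mathbb Ey^2\ge1/(2r)$ and $r^{1+\tau}/n=r^\tau/K$.

#### 6.2.1. Proof of Lemma 2

When $P_e=\frac12$, the answer $A_e$ is an independent coin. Averaging $f$ over these coins preserves its degree and $\mathbb E[fy]$, and does not increase $\mathbb Ef^2$. We may therefore replace such observations by a single symbol $*$. Note that $J_\gamma=0$ if any pair of $\gamma$ shows $*$.

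Condition on $\sigma$. For a function $u$ of $X_e$ that vanishes at $*$, define
$$\mathcal C_eu=u-\mathbf 1\{X_e=*\}\frac{\mathbb E[u\mid\sigma]}{1-q}.$$
This has conditional mean zero. Cauchy–Schwarz gives $\mathbb E[u\mid\sigma]^2\le q\,\mathbb E[u^2\mid\sigma]$, so its conditional second moment is at most $\mathbb E[u^2\mid\sigma]/(1-q)$.

Let $G=\sum_{|\alpha|\le D}(\bigotimes_{e\in\alpha}\mathcal C_e)J_\alpha$. Its terms are orthogonal given $\sigma$. Hence $\mathbb EG^2$ is at most the sum in the lemma.

Functions of degree at most $D$ are spanned by functions $u(X_\gamma)$, $|\gamma|\le D$, that vanish whenever a coordinate is $*$. The term of $G$ indexed by $\alpha$ is orthogonal to such a $u$ unless $\alpha\subseteq\gamma$. If $\alpha\subseteq\gamma$, it equals $J_\alpha$ on the support of $u$. Therefore
$$\mathbb E[uG]=\mathbb E\Big[u\sum_{\alpha\subseteq\gamma}J_\alpha\Big]=\mathbb E[uy_\gamma]=\mathbb E[uy].$$
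Thus $\mathbb E[fy]=\mathbb E[fG]$ whenever $\deg f\le D$, and Cauchy–Schwarz completes the proof.

#### 6.2.2. Proof of Lemma 3

Fix the observations on $\gamma$. Their density with respect to $\bar\mu^{\otimes\gamma}$ is $M=\mathbb E_\sigma\prod_{e\in\gamma}(1+\lambda_e\psi_e)$, which we may assume positive.

Assign to each thread the product of its $\lambda$'s. By (2), a complete thread acts as one pair with this value, and an incomplete thread has no effect. Hence $J_\gamma=\sum_{\alpha\subseteq\Gamma}(-1)^{|\Gamma\setminus\alpha|}y_\alpha$.

For a set $\beta$ of threads, let $k(\beta)$ be its cycle rank. Write $\lambda^\beta$ and $\psi^\beta$ for products over $\beta$, and put $T(\beta)=r^{k(\beta)}|\lambda^\beta|$. Let $\langle\cdot\rangle_\alpha$ denote posterior expectation given the threads in $\alpha$. For disjoint $\alpha,\beta$ we claim
$$|\langle\psi^\beta\rangle_\alpha|,\ |\langle y\psi^\beta\rangle_\alpha|\le r^{k(\alpha\cup\beta)-k(\alpha)}. \tag{6}$$

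To see this, identify $[r]$ with $\mathbb Z_r$ and expand $\psi_{ij}=\sum_{s\ne0}e^{2\pi\mathrm is(\sigma_i-\sigma_j)/r}$. The posterior is invariant under shifting the labels on any component of $\alpha$, including an isolated node. So a term of the expansion survives only if its frequencies form a $\mathbb Z_r$-flow on $\beta$ with $\alpha$ contracted. There are $r^{k(\alpha\cup\beta)-k(\alpha)}$ such flows. The second bound follows because $y=\psi_{12}/r$, and one extra pair raises the cycle rank by at most one.

Choose $\alpha\subseteq\Gamma$ maximizing $T(\alpha)(4m)^{|\alpha|}$. For $\beta\subseteq\Gamma\setminus\alpha$, put $U(\beta)=T(\alpha\cup\beta)/T(\alpha)$. Maximality gives $U(\beta)\le(4m)^{-|\beta|}$, and cycle rank is supermodular. Therefore
$$\sum_{\beta\ne\emptyset}U(\beta)\le e^{1/4}-1<\tfrac13,\qquad U(\beta)U(\beta')\le U(\beta\cup\beta')U(\beta\cap\beta'). \tag{7}$$

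For $\alpha'\subseteq\alpha$ and $\beta\subseteq\Gamma\setminus\alpha$, we have
$$y_{\alpha'\cup\beta}=\frac{\sum_{\beta_0\subseteq\beta}\lambda^{\beta_0}\langle y\psi^{\beta_0}\rangle_{\alpha'}}{1+\sum_{\emptyset\ne\beta_1\subseteq\beta}\lambda^{\beta_1}\langle\psi^{\beta_1}\rangle_{\alpha'}}.$$
By (6) and supermodularity, the term indexed by $\beta_i$ has absolute value at most $U(\beta_i)$. By (7), we may expand the reciprocal of the denominator as a geometric series. The alternating sum over $\beta$ then retains exactly the tuples $(\beta_0,\dots,\beta_j)$ whose union is $\Gamma\setminus\alpha$. Here $\beta_1,\dots,\beta_j$ are nonempty.

For such a tuple, let $\beta_i'=\beta_i\cap(\beta_0\cup\dots\cup\beta_{i-1})$. Repeated use of (7) gives
$$\prod_{i=0}^jU(\beta_i)\le U(\Gamma\setminus\alpha)\prod_{i=1}^jU(\beta_i').$$
The tuple is determined by the sets $\beta_i'$ and by the index at which each thread first appears. There are at most $(j+1)^m$ choices of these indices.

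At an index where no thread is new, $\beta_i'$ is nonempty, so summing over it gives at most $\frac13$. At each of the other indices, of which there are at most $m$, the sum is at most $\frac43$. Summing also over $\alpha'$, we obtain
$$|J_\gamma|\le2^m\,U(\Gamma\setminus\alpha)\sum_{j\ge0}(j+1)^m4^m3^{-j}\le(Cm)^m\frac{T(\Gamma)}{T(\alpha)}.$$

Let $T_{\max}=\max_\beta T(\beta)$. Then $\max\{1,T(\Gamma)\}\le T_{\max}\le(4m)^mT(\alpha)$, and (6) gives $M\le2^mT_{\max}$. It follows that
$$MJ_\gamma^2\le(Cm)^{4m}\min\{T(\Gamma)^2,T(\Gamma)\}\le(Cm)^{4m}T(\Gamma)^{1+\tau}.$$
Integrating against $\bar\mu^{\otimes\gamma}$ proves the lemma.

### 6.3. Proofs of Corollaries 1 and 2

For Corollary 1, take $\tau=\theta(1-c'/\log\log n)$ with $c'$ small. Hölder's inequality and $|\lambda_-|\le3/r$ give
$$\Lambda_\tau\le\Lambda^{\tau/\theta}(qK)^{1-\tau/\theta}+qK(3/r)^\tau\le1-\epsilon/2 .$$
Also $q\to0$ and $r^\tau/K=K^{-c'/\log\log n}$. Theorem 2 now gives the claim.

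For Corollary 2(a), note that $\lim\theta>p$, so $K\,\mathbb Q(P\le1/r)\to\infty$. Set aside each pair with probability $\frac12$. Among the rest, subsample the pairs with $P\le1/r$ so that each pair is kept with overall probability $2\cdot3^\theta/K$. The kept pairs have $\lambda_+\ge\frac13$, so $\Lambda\ge2-o(1)$ and Theorem 1 applies.

For each block of size at least $cK$, add every node whose set-aside answers to that block have a positive majority. Since $\mathbb Eb$ is a positive constant, Hoeffding's inequality shows that w.h.p. each such block becomes its whole cluster.

For part (b), call $P'$ a *refinement* of $P$ if $\mathbb E[P'\mid P]=P$. The observation $(P,A)$ can be simulated pair by pair from $(P',A)$, by drawing $P$ given $P'$. Averaging over this simulation shows that refinement cannot decrease $\mathrm{Corr}_D$.

Let $P'=\frac12$ with probability $P$, and $P'=P/(2-2P)$ otherwise. In the refined model, $1-q\ge\mathbb EP>0$. Since $P'\ge P/2$ and $\lim\theta<p$, we have $\Lambda_\theta\le C\,\mathbb EP^{-\theta}=O(1)$. Theorem 2 with $\tau=\theta$ gives $\mathrm{Corr}_D^2\le K^{-1}(2D)^{O(D)}$, which tends to zero.

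### 6.4. Proof of Theorem 3

Fix $\delta>0$ with $(1+\delta)(1+2\delta)\le1+\epsilon$. Choose $x_0>0$ such that $P_0=g(x_0)$ satisfies $h_0:=h(P_0)\ge\eta x_0/(1+\delta)$. Set
$$q_0=\frac{(1+\delta)\log(nr)}{2Kh_0},\qquad x_1=\frac{(1+2\delta)\log r}{\rho}.$$
Take $q_1=0$ in part (a) and $q_1=(1+\delta)/K$ in part (b).

A pair is *strong* with probability $q_1$, and then receives $x_1$. Otherwise it is *weak* with probability $q_0$, and then receives $x_0$. All other pairs receive nothing. The budgets are as claimed, and $g(x_1)\le r^{-1-\delta}$ for large $n$.

Let $W_{ij}=(2A_{ij}-1)\log\frac{1-P_0}{P_0}$ on weak pairs and $W_{ij}=0$ elsewhere. Write $Z(S,S')=\sum_{i\in S,j\in S'}W_{ij}$. For a pair that is not strong,
$$\mathbb E_\nu e^{W}=1,\qquad \mathbb E_\mu e^{-W/2}=\mathbb E_\nu e^{W/2}=1-q_0h_0,\qquad I:=\mathbb E_\mu W=-\mathbb E_\nu W\ge4q_0h_0 .$$
The inequality follows from $\log(u/v)\ge2(u-v)/(u+v)$ with $u=\sqrt{1-P_0}$ and $v=\sqrt{P_0}$. Under either law, $\mathbb Ee^{|W|}\le1+Cq_0$.

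Split the nodes into $\lceil10/\delta\rceil$ nearly equal groups, and withhold one group $V$. Let $C_1,\dots,C_r$ be the clusters on the remaining nodes, and let $K'$ be their mean size. Then
$$K'I/2\ge2K'q_0h_0\ge(1+\delta/2)\log(nr). \tag{8}$$
In part (b) we also have $K'q_1\ge1+\delta/2$.

**Lemma 4.** *Fix $\gamma>0$. From the pairs outside $V$, one can find sets $S_1,\dots,S_r$ such that w.h.p., after relabeling, $|S_k\triangle C_k|\le3\gamma K$ for all $k$. In part (b) this takes polynomial time.*

Assign each $v\in V$ to the $k$ maximizing $Z(v,S_k)$. The pairs used here are independent of those that produced the sets. For $k\ne\sigma_v$ and small $\gamma$, Markov's inequality and (8) give
$$\mathbb P\big(Z(v,S_k)\ge Z(v,S_{\sigma_v})\big)\le\mathbb Ee^{(Z(v,S_k)-Z(v,S_{\sigma_v}))/2}\le e^{-2K'q_0h_0+C\gamma Kq_0}\le(nr)^{-1-\delta/4}.$$
So w.h.p. all of $V$ is classified correctly.

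Repeat this for each group. Two sets from different runs estimate the same cluster exactly when they share more than $K/2$ nodes. This aligns the runs and proves the theorem.

#### 6.4.1. Proof of Lemma 4 in part (a)

We may assume $\gamma\le1/20$. Let $N=\lfloor K'(1-K^{-1/3})\rfloor$; w.h.p. every $C_k$ has between $N$ and $(1+o(1))N$ nodes. Write $Z(S)$ for the sum of $W$ over pairs inside $S$. Call $S$ *dense* if $|S|=N$ and $Z(S)\ge(1-\gamma^2)IN^2/2$. Note that $IN^2=\Theta(K\log n)$.

Bernstein's inequality and a union bound over at most $r4^{K}$ sets show that w.h.p.
$$Z(S)=I|S|^2/2+o(K\log n)\quad\text{for every subset $S$ of a cluster.} \tag{9}$$
In particular, every cluster contains a dense set.

Now let $|S|=N$, with $|S\cap C_k|\le(1-\gamma)N$ for all $k$. Call a part $S\cap C_k$ *large* if it has at least $\gamma'N$ nodes, where $\gamma'$ is a small constant. Let $uN$ be the number of nodes of $S$ outside the large parts, and set
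$$\omega=1-\sum_{\text{large}}|S\cap C_k|^2/N^2\ \ge\ \max\{u,\gamma\}.$$

Let $Z'$ be the sum of $W$ over the pairs of $S$ not inside a large part. At most $\gamma'N^2$ of these pairs lie within a cluster. So $\mathbb Ee^{Z'}\le e^{\gamma^2IN^2/2}$ when $\gamma'$ is small enough.

If $S$ is dense and (9) holds, then $Z'\ge(\omega-2\gamma^2)IN^2/2$. By (8), $IN\ge4\log r$. Hence this inequality has probability at most
$$e^{-(\omega-3\gamma^2)IN^2/2}\le e^{-\frac32\max\{u,\gamma\}N\log r}.$$
For given $u$, the number of such sets is at most $(2r4^K)^{1/\gamma'}\binom n{uN}\le e^{uN\log r+O(K)}$. A union bound shows that w.h.p. none of them is dense.

Thus every dense set has all but $\gamma N$ of its nodes in one cluster. Any maximal family of dense sets with pairwise intersections smaller than $N/2$ has the required property.

#### 6.4.2. Proof of Lemma 4 in part (b)

Theorem 1 supplies small seeds, which are too small to classify single nodes. Nodes joined by strong pairs can, however, pool their weak measurements. We classify large pools first and use them to classify smaller ones.

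**The strong graph.** Let $G$ be the graph of strong pairs with a positive answer. Call an edge of $G$ *false* if it joins two clusters. W.h.p. the following hold.

1. Every node has degree at most $\log n$ in $G$, and at most $\log n$ strong pairs into any one cluster.
2. At most $CKr^{-\delta}+\log^2n$ false edges touch any one cluster.
3. For each fixed $t$, every cluster has at least $(1-o(1))K'/t$ nodes in components of $G$ of size at least $t$.

The first two statements are Chernoff bounds. For the third, $K'q_1\ge1+\delta/2$ lets us couple $G[C_k]$ to contain $\lfloor|C_k|/2\rfloor$ independent uniform edges, except with probability $e^{-cK}$. The graph of these edges converges locally to a Poisson(1) branching process. Its probability $u_j$ of reaching generation $j$ satisfies $u_0=1$ and $u_{j+1}=1-e^{-u_j}\ge u_j/(1+u_j)$. Hence $u_{t-1}\ge1/t$. Resampling one edge changes the count in statement 3 by at most $4t$, so the bounded differences inequality gives the statement for all clusters at once.

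**Seeds.** The strong pairs alone have $\Lambda\ge1+\delta/3$. By Theorem 1 they yield, in every cluster, a block of size at least $cK'$. Condition on $\sigma$ and on all strong pairs with their answers.

Keep only the blocks of this size, and merge two of them when $Z$ between them is positive. By Bernstein's inequality, w.h.p. this leaves exactly one seed $S_k\subseteq C_k$ per cluster.

**Pooling.** Fix an integer $t_0\ge1/(2c)$. The *team* of a node $v$ consists of the first $t_0$ nodes of a breadth-first search of $G$ from $v$, or its whole component if that is smaller. Let $U_t$ be the set of nodes whose team has size $t$. The seeds lie in $U_{t_0}$.

For $t=t_0,t_0-1,\dots,1$, process the unassigned nodes of $U_t$, using the sets $S_k$ as they stand at the start of the stage:

* If the team of $v$ meets a seed, add $v$ to the corresponding set.
* Otherwise, add $v$ to a set $S_k$ with $Z(\text{team},S_k)\ge(1+\delta/4)\log(nr)$, if there is one.

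Every stage reads only weak pairs not read before. Indeed, merging uses pairs within the seeds, and stage $t_0$ uses pairs between the seeds and the rest of $U_{t_0}$. Each later stage $t$ uses pairs between $U_t$ and $\bigcup_{s>t}U_s$.

We show by induction that w.h.p., before stage $t$ and uniformly in $k$,
$$|S_k\setminus C_k|=o(K),\qquad |S_k\cap C_k|\ge(1-o(1))\frac{K'}{2t}. \tag{10}$$
This holds for $t=t_0$.

First we bound the wrong assignments. If a tested team avoids $C_k$, only $o(K)$ of its pairs with $S_k$ lie within a cluster. Hence $\mathbb Ee^{Z(\text{team},S_k)}\le n^{o(1)}$. By Markov's inequality and a union bound over $nr$ choices, w.h.p. no such team passes the test for $k$.

A team that meets $C_k$ without lying inside it contains a false edge touching $C_k$. By statements 1 and 2, only $o(K)$ nodes have such teams. The first part of (10) is therefore preserved.

Next we bound the missed nodes. For a tested team inside $C_k$, statement 1, (8) and (10) show that its score against $S_k$ has mean at least
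$$(1-o(1))K'I/2\ge(1+\delta/2-o(1))\log(nr).$$
The variance is $O(\log n)$, so the team passes with probability $1-o(1)$.

Each team meets only polylogarithmically many others. We can therefore split the teams into polylogarithmically many classes of disjoint teams. Tests within a class are independent, so by Hoeffding's inequality w.h.p. only $o(K)$ nodes are missed in each cluster.

After stage $t$, the set $S_k$ thus contains all but $o(K)$ nodes of $C_k\cap\bigcup_{s\ge t}U_s$. For $t\ge2$, statement 3 and the inequality $1/t\ge1/(2(t-1))$ give (10) for the next stage. After stage 1 we have $|S_k\triangle C_k|=o(K)$, as required.

### 6.5. Proof of Theorem 4

**Part (a).** Let $\bar h=\mathbb Eh(P)$. Since $h(g(x))\le\min\{\eta x,1\}$, for large $n$,
$$K\bar h\le\eta R_{\rm lo}+\frac{R}{\sqrt{\log n}}\le H:=\Big(1-\frac\epsilon2\Big)\frac{\log(nr)}2 .$$

Let $V$ consist of the first $\lfloor n/\log^2n\rfloor$ nodes. Condition on labels for which each cluster has $(1+o(1))K$ nodes, at most $2K/\log^2n$ of them in $V$. Put $W=\log(d\mu/d\nu)$. For $v\in V$, let $Z_{vk}$ be the sum of $W_{vj}$ over the nodes $j\notin V$ of cluster $k$. These sums are independent.

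Under the probability measure $\sqrt{\mu\nu}/(1-\bar h)$, the variable $W$ is finite and symmetric. Its variance is at most $C\bar h$, because $\sqrt{P(1-P)}\log^2\frac{1-P}P\le Ch(P)$. Under this measure, each sum therefore lies in $[-C\sqrt{\log n},0]$ with probability at least $\frac14$, and likewise in the reflected interval. Changing measure back gives, for $k\ne\sigma_v$,
$$\mathbb P(Z_{v\sigma_v}\le0),\ \mathbb P(Z_{vk}\ge0)\ \ge\ e^{-H}n^{-o(1)}.$$

So a given $v$ has some $k\ne\sigma_v$ with $Z_{vk}\ge0\ge Z_{v\sigma_v}$ with probability at least
$$n^{-o(1)}\min\{e^{-H},re^{-2H}\}\ge n^{-1+\epsilon/2-o(1)}.$$
By independence, such a pair $(v,k)$ exists w.h.p. Choose the first one.

The observations inside $V$ are independent of this choice. Those affected by moving $v$ to cluster $k$ have total squared Hellinger distance $O(K\bar h/\log^2n)=o(1)$. Their likelihood ratio therefore tends to one in probability.

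Hence w.h.p. moving $v$ gives a different partition, with the same prior probability and at least $1-o(1)$ times the likelihood. The posterior probability of $Y^*$ is then at most $\frac12+o(1)$. It follows that no estimator succeeds with probability above $\frac12+o(1)$.

**Part (b).** Since $b^2\le2h(P)$, we have $\mathbb Eb^2=O(\log n/K)$. Refine the model in the sense of Section 6.3: whenever $b\le1/(2\log n)$, replace $b$ by $b\log n$ with probability $1/\log n$, and by $0$ otherwise. In the refined model, $q=o(1)$ by Markov's inequality, and $\mathbb Eb^2\le n^{o(1)}/K$.

Fix $\tau$ slightly below $\min\{1,\kappa/(1-\kappa)\}$, so that both $r^\tau/K$ and $K^{(1-\tau)/2}r^{-\tau}$ are at most $n^{-c}$. Put $x_2=(1-\epsilon/2)(\log r)/\rho$. We split $\Lambda_\tau$ according to the resource spent.

* **$x\le\sqrt{\log n}$.** Here $P\ge n^{-o(1)}$, so $|\lambda_\pm|\le n^{o(1)}b/r$. By Jensen's inequality, the contribution is at most
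$$n^{o(1)}Kr^{-\tau}(\mathbb Eb^2)^{(1+\tau)/2}\le n^{o(1)}K^{(1-\tau)/2}r^{-\tau}=o(1).$$
* **$\sqrt{\log n}<x\le x_2$.** Here $|\lambda_\pm|\le r^{-\epsilon/3}$. This range has probability $O(\sqrt{\log n}/K)$, so it contributes $o(1)$.
* **$x>x_2$.** This range has probability at most $R_{\rm hi}/(Kx_2)\le(1-\epsilon/2)/K$, so it contributes at most $1-\epsilon/2+o(1)$.

Thus $\Lambda_\tau/(1-q)\le1$ for large $n$. For $D=n^{c'}$ with $c'$ small, the series in Theorem 2 has ratio at most $\frac12$, and $\mathrm{Corr}_D^2\le4(2D)^C/K\le K^{-1/2}$. This proves the theorem.
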